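# Finite-Width Duality for Energy-Based Models with Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood training of an energy-based model (EBM) is a game between an energy and a distribution. Domingo-Enrich et al. (2021) proved that the two players can be exchanged when the energy is an infinitely wide shallow network of bounded norm. We determine when they can be exchanged at finite width, where the class of energies is not convex. For ReLU networks with the $\ell^1$ path norm and $n$ samples in $\mathbb R^d$, the duality gap is exactly zero from width $4\binom{n+d+1}{d}$ on, at every temperature and for every base measure. The infinite-width estimator is itself a finite network, and it solves a finite-dimensional convex program. For a general norm on the neurons, a width depending only on $n$ suffices if and only if the unit ball is a polytope, and the least such width is then $\Theta(n^d)$. Widths exponential in $d$ are needed even with a Gaussian base measure.

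## 1 Introduction

An energy-based model (EBM) represents a distribution by a function $f$, the energy, and gives each point $x$ a weight $e^{-\beta f(x)}$ relative to a base measure. The normalizing constant is the value of a minimization over distributions. Fitting $f$ by maximum likelihood is therefore a max-min problem, in which one player chooses an energy and the other a distribution of samples.

Training both players at once makes sense only if their order is immaterial. Domingo-Enrich et al. (2021) established this for $\mathcal F_1$-EBMs, whose energies range over a ball of the Barron space of infinitely wide shallow networks. Their theorem uses the convexity of that ball and a growth condition on the features.

A network that is actually trained has finitely many neurons. In regression this costs nothing: the loss sees only $n$ values of the network, so some optimal network has at most $n+1$ neurons (Bach, 2017; Parhi and Nowak, 2021). The likelihood of an EBM sees every value of the energy through the partition function, and the same argument gives no bound. We show that exact duality at finite width can nevertheless hold, identify the norms for which it does, and find the order of the width required.

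## 2 Problem setup and main results

Let $\tau$ be a base probability measure on a Borel subset $\mathcal X$ of a Euclidean space, let $\beta>0$, and let $\nu_n$ be the empirical measure of $x_1,\dots,x_n\in\mathcal X$. An energy $f$ has partition function, Gibbs measure and rescaled log-likelihood

$$Z_f=\int e^{-\beta f}d\tau,\qquad d\nu_f=Z_f^{-1}e^{-\beta f}d\tau,\qquad L(f)=-\int f\,d\nu_n-\beta^{-1}\log Z_f ,$$

with $L(f)=-\infty$ if $Z_f=\infty$. One has $L(f)=\inf_\nu J(\nu,f)$ for the payoff

$$J(\nu,f)=\beta^{-1}D_{\rm KL}(\nu\|\tau)+\int f\,d(\nu-\nu_n).$$

Let $\mathcal B$ be the unit ball of the Barron space and $\mathcal B_m\subseteq\mathcal B$ the networks with at most $m$ neurons (see Section 3). We study the duality gap at width $m$,

$$\Delta_m=\inf_\nu\sup_{f\in\mathcal B_m}J(\nu,f)-\sup_{f\in\mathcal B_m}\inf_\nu J(\nu,f)\ \ge 0. \tag{1}$$

Theorem 1 of Domingo-Enrich et al. (2021) says that, under their growth condition, the gap vanishes when $\mathcal B_m$ is replaced by $\mathcal B$, and that the optimal $\nu$ is the Gibbs measure of the optimal energy.

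Our Theorem 1 strengthens this statement. For general features it gives $\Delta_m=O(1/m)$, which follows from standard arguments and recovers their result in the limit. Its main part concerns features that are convex and piecewise affine in a parameter ranging over a polytope. For these, $\Delta_m=0$ at an explicit finite width, with no growth condition.

Theorem 2 shows that this is the full picture for ReLU networks. If the unit ball of the norm on the neurons is a polytope, the worst-case width has order exactly $n^d$. For every other norm no width suffices, even for one sample. Theorem 3 gives lower bounds for a fixed Gaussian base measure.

**Related work.** Duality between likelihood and relative entropy has a long history (Csiszár, 1984; Altun and Smola, 2006; Léonard, 2010), with recent versions for integral probability metrics (Agrawal and Horel, 2021; Birrell et al., 2022). These results do not bound the number of features in an optimizer.

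For ReLU regression, Pilanci and Ergen (2020), de Dios and Bruna (2020) and Del Grande et al. (2026) cut the parameter space along the hyperplanes defined by the data, and obtain finite convex programs and sparse minimizers. We borrow this decomposition and the idea of merging the neurons in a cell. The role of its vertices under $\ell^1$ regularization appears in Pilanci (2024). Sahiner et al. (2022) use the decomposition for discriminators between two finite samples. In all these works the objective depends on finitely many values of the network, and the dual certificate is piecewise linear. Neither property holds for EBMs.

The other idea we borrow comes from shape-constrained density estimation. There one improves a candidate by replacing it with a piecewise affine function that has the same values at the data (Groeneboom et al., 2001; Cule et al., 2010). We make such a replacement in parameter space, in opposite ways for positive and negative neurons. For $d=1$, our estimators are close to log-splines with a total variation constraint; see Hou et al. (2026). We are not aware of an earlier exact width bound for multivariate $\mathcal F_1$-EBMs, or of lower bounds on their width.

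## 3 Background

**Notation.** We write $(z)_+=\max(z,0)$ and $\tilde x=(x,1)$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. A polytope is the convex hull of finitely many points.

**The Barron space $\mathcal F_1$.** Let $\Theta$ be a Borel subset of a Euclidean space and let $\varphi:\mathcal X\times\Theta\to\mathbb R$ be continuous. Throughout, $\xi(x)=\sup_\theta|\varphi(x,\theta)|$ is finite for every $x$. We set

$$\mathcal B=\Big\{\int\varphi(\cdot,\theta)\,d\gamma(\theta):\|\gamma\|_{\rm TV}\le1\Big\},\qquad \mathcal B_m=\Big\{\sum_{k=1}^ma_k\varphi(\cdot,\theta_k):|a|_1\le1,\ \theta_k\in\Theta\Big\}.$$

When $\Theta$ is compact, so is the parameter set $\Omega_m=\{a:|a|_1\le1\}\times\Theta^m$ of $\mathcal B_m$.

**The two problems.** The distribution $\nu$ ranges over the set $\mathcal P_\xi$ of probability measures with $\int\xi\,d\nu<\infty$. If $\xi$ has an exponential moment under $\tau$, this set contains every $\nu$ of finite relative entropy. Put $F_\nu(\theta)=\int\varphi(\cdot,\theta)\,d(\nu-\nu_n)$. The supremum of $J(\nu,\cdot)$ over $\mathcal B$, or over any $\mathcal B_m$, equals

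$$P(\nu)=\beta^{-1}D_{\rm KL}(\nu\|\tau)+\sup_\Theta|F_\nu|.$$

For $f\in\mathcal B$ with $Z_f<\infty$, the definition of $\nu_f$ gives

$$P(\nu)\ \ge\ J(\nu,f)=L(f)+\beta^{-1}D_{\rm KL}(\nu\|\nu_f). \tag{2}$$

Testing with $\nu\propto\mathbf 1_{\{\xi\le R\}}e^{-\beta f}\tau$ and letting $R\to\infty$ shows that $\inf_\nu J(\nu,f)=L(f)$, whether or not $Z_f$ is finite. Hence

$$\Delta_m=P^\star-\sup_{\mathcal B_m}L,\qquad\text{where }P^\star=\inf_{\mathcal P_\xi}P\ge0 .$$

**ReLU features.** Given a norm $\|\cdot\|$ on $\mathbb R^{d+1}$, we take $\mathcal X=\mathbb R^d$, $\Theta=\{\theta:\|\theta\|\le1\}$ and $\varphi(x,\theta)=(\theta\cdot\tilde x)_+$. By homogeneity, the features $(\theta\cdot\tilde x)_+/\|\theta\|$ with $\theta\neq0$ define the same classes. The Euclidean norm gives the ReLU example of Domingo-Enrich et al. (2021). The $\ell^1$ norm gives the path norm and the Barron space of E et al. (2022).

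## 4 Finite-width duality for $\mathcal F_1$-EBMs

Exact duality rests on the following condition, which does not involve $\tau$ or $\beta$.

**Assumption 1.** The set $\Theta$ is a union of polytopes $\Theta_1,\dots,\Theta_p$. On each of them, $\varphi(x,\cdot)$ is convex for every $x\in\mathcal X$ and affine for $x\in\{x_1,\dots,x_n\}$.

It holds for ReLU, leaky ReLU, absolute value and maxout units whose weights range over a polytope. Let $V$ be the set of vertices $v$ of the $\Theta_j$ with $\varphi(\cdot,v)\not\equiv0$, and put $M=p+|V|$.

**Theorem 1.**

*(i) For arbitrary features, suppose that*

$$\kappa:=\beta\,\frac{\int\xi^2e^{\beta\xi}d\tau}{\int e^{-\beta\xi}d\tau}<\infty .$$

*Then $\sup_{\mathcal B}L=P^\star$ and $\Delta_m\le\kappa/(2m)$ for all $m\geq1$. If $f^\star$ maximizes $L$ over $\mathcal B$, then $\nu_{f^\star}$ is the unique minimizer of $P$. A maximizer exists when $\Theta$ is compact.*

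*(ii) Under Assumption 1, for every base measure and every $\beta>0$,*

$$\Delta_m=0\qquad\text{for all }m\ge M .$$

*More precisely, some $f^\star\in\mathcal B_M$ satisfies $L(f^\star)=P^\star$. Every maximizer of $L$ over $\mathcal B$ agrees $\tau$-a.e. with an element of $\mathcal B_M$ and has Gibbs measure $\nu_{f^\star}$. Every minimizing sequence $(\mu_k)$ of $P$ satisfies $D_{\rm KL}(\mu_k\|\nu_{f^\star})\to0$.*

The growth condition of Domingo-Enrich et al. (2021) serves to make all exponential moments of $\xi$ finite, so part (i) covers their setting. When both parts apply, $(\nu_{f^\star},f^\star)$ is a saddle point of the infinite-width game and of every game of width at least $M$.

The proof is in Appendix A. For part (ii), we split each positive neuron among the vertices of its cell and merge the negative neurons of each cell into one. Both operations raise the energy pointwise and leave it unchanged at the data, so neither lowers the likelihood.

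**Corollary 1.** *Consider ReLU features, with any base measure, any $\beta>0$ and any sample of size $n$.*

*(a) If $\Theta$ is a polytope with $q_i$ faces of dimension $i$, Theorem 1(ii) holds with*

$$M\le2\binom{n+d-1}{d}+\sum_{i=0}^dq_i\binom ni .$$

*(b) For the $\ell^1$ norm it holds with $M\le4\binom{n+d+1}{d}$.*

*(c) For any norm and any $\varepsilon\in(0,1)$, there is a constant $C$, depending only on the norm and on $\varepsilon$, such that $\Delta_m\le\varepsilon P^\star$ for all $m\ge Cn^d$.*

## 5 A finite convex program for $\mathcal F_1$-EBMs

The likelihood is not concave in the weights of a network. For ReLU features on a polytope, it can be replaced by a concave function with the same maximum.

Let $\Theta_1,\dots,\Theta_p$ be the closed cells into which the hyperplanes $\{\theta\cdot\tilde x_i=0\}$ cut $\Theta$. Let $g_n(\theta)=\frac1n\sum_i(\theta\cdot\tilde x_i)_+$, and let $\ell_j$ be the linear form that equals $g_n$ on $\Theta_j$. For $a\in[0,\infty)^V$ and $u_1,\dots,u_p\in\mathbb R^{d+1}$, define

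$$f_{a,u}(x)=\sum_{v\in V}a_v(v\cdot\tilde x)_+-\sum_{j=1}^p(u_j\cdot\tilde x)_+ ,$$

$$\widetilde L(a,u)=\sum_{j=1}^p\ell_j(u_j)-\sum_{v\in V}a_vg_n(v)-\beta^{-1}\log Z_{f_{a,u}} .$$

**Proposition 1.** *The function $\widetilde L$ is concave. Its maximum subject to $\sum_va_v+\sum_j\|u_j\|\le1$ equals $P^\star$. For every maximizer $(a,u)$, the network $f_{a,u}$ maximizes $L$ over $\mathcal B$.*

Thus the positive neurons have fixed locations and the negative neurons move freely. No constraint is needed to keep $u_j$ in its cell.

## 6 Links between the norm and the width

Consider ReLU features, with the norm, the dimension $d\ge1$ and $\beta>0$ fixed. Let $W(n)$ be the least $m$ such that $\Delta_m=0$ for every base measure on $\mathbb R^d$ and every sample of size $n$. We set $W(n)=\infty$ if there is no such $m$.

**Theorem 2.**

*(i) If $\Theta$ is a polytope, there is a constant $C$, depending only on $\Theta$, such that*

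$$\Big(\Big\lfloor\frac{n-2}{d}\Big\rfloor-1\Big)^d\le W(n)\le Cn^d\qquad\text{for all }n\ge2d+2 .$$

*For the $\ell^1$ norm, in every dimension and for all $n\ge6d$,*

$$\Big(\frac n{2d}\Big)^d\le W(n)\le4\Big(\frac{4n}{d}\Big)^d .$$

*(ii) If $\Theta$ is not a polytope, then $W(n)=\infty$ for every $n\ge1$.*

*The lower bounds remain true if the base measure is required to have a smooth positive density with Gaussian tails.*

The base measures in Theorem 2 are built for the purpose. The next result shows that large widths are also needed when the base measure is fixed.

**Theorem 3.** *Let $\tau$ be the standard Gaussian measure on $\mathbb R^d$, with $d\ge2$, and let $\beta>0$.*

*(i) For the Euclidean norm and the single sample $x_1=0$, one has $\Delta_m>0$ for every $m$.*

*(ii) Take the $\ell^1$ norm. Let $G\subset O(d)$ be a finite reflection group that contains $-I$ and has $K$ reflections. For every $n\ge2K+2d$, there is a sample of size $n$ such that $\Delta_m>0$ for all $m<|G|/2$.*

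Three choices of $G$ are of interest.

- Coordinate sign changes show that $4d$ samples can require $2^{d-1}$ neurons.
- Signed permutations show that $n=2d(d+1)$ samples can require $2^{d-1}d!\ge\frac12(n/(ed))^d$ neurons. This matches Corollary 1(b) up to a factor $C^d$, with $C$ universal.
- The symmetry group of a regular $2N$-gon has order $4N$ and $2N$ reflections. A product of $\lfloor d/2\rfloor$ copies, with one more sign change if $d$ is odd, gives the lower bound $\Omega(n^{\lfloor d/2\rfloor})$ in fixed dimension.

Both theorems are proved in Appendix B.

## 7 Discussion and outlook

For ReLU energies, the choice of norm decides whether duality holds exactly at a width controlled by the sample size. The $\ell^1$ and Euclidean norms define the same Barron space. Yet maximum likelihood always returns a finite network for the first, and can require infinitely many neurons for the second.

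Our bounds are worst-case. For a Gaussian base measure and the $\ell^1$ norm, they leave the exponent of $n$ between $\lfloor d/2\rfloor$ and $d$, and independent samples from a regular target may need far fewer neurons. We also prove nothing about the convergence of descent-ascent. The concave parametrization of Section 5 may be a useful setting for that question.

## A Proofs of Sections 4 and 5

***Proof of Theorem 1(i).*** We combine the Frank–Wolfe duality gap (Jaggi, 2013) with Maurey's sampling argument (Pisier, 1981).

Let $z=\int e^{-\beta\xi}d\tau$. Every $f\in\mathcal B$ satisfies $|f|\le\xi$, so $z\le Z_f<\infty$ and $\nu_f\in\mathcal P_\xi$. In particular $L^\star=\sup_{\mathcal B}L$ is finite. For $f,g\in\mathcal B$, Taylor's formula gives

$$e^{-\beta g}\le e^{-\beta f}\big(1-\beta(g-f)\big)+\tfrac{\beta^2}{2}e^{\beta\xi}(g-f)^2 .$$

Integrate, divide by $Z_f$ and use $\log t\le t-1$. This yields

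$$L(g)\ge L(f)+\int(g-f)\,d(\nu_f-\nu_n)-\frac{\beta}{2z}\int(g-f)^2e^{\beta\xi}d\tau. \tag{3}$$

The middle term equals $J(\nu_f,g)-L(f)$. Apply (3) with $f+s(g-f)$ in place of $g$, where $0<s\le1$, and take the supremum over $g\in\mathcal B$. We obtain

$$P(\nu_f)-L(f)\le\frac{L^\star-L(f)}{s}+2\kappa s. \tag{4}$$

Letting $L(f)\to L^\star$ and then $s\to0$ gives $P^\star\le L^\star$. The reverse inequality follows from (2). If $f^\star$ is a maximizer, (4) gives $P(\nu_{f^\star})=L^\star$, and (2) shows that $P$ has no other minimizer.

When $\Theta$ is compact, a maximizing sequence of measures $\gamma$ has a weak-* convergent subsequence. The corresponding energies converge pointwise, and their limit is a maximizer by dominated convergence.

Finally, let $f\in\mathcal B$ be represented by $\gamma\ne0$. Draw $\theta_1,\dots,\theta_m$ independently from $|\gamma|/\|\gamma\|_{\rm TV}$ and set

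$$g=\frac{\|\gamma\|_{\rm TV}}m\sum_{k=1}^m\frac{d\gamma}{d|\gamma|}(\theta_k)\,\varphi(\cdot,\theta_k)\in\mathcal B_m .$$

Pointwise, $\mathbb Eg=f$ and $\mathbb E(g-f)^2\le\xi^2/m$. By (3), $\mathbb EL(g)\ge L(f)-\kappa/(2m)$. Taking the supremum over $f$ gives $\Delta_m\le\kappa/(2m)$. ∎

***Proof of Theorem 1(ii).*** For $R$ so large that $\tau(\xi\le R)>0$, let $\tau_R$ be $\tau$ conditioned on $\{\xi\le R\}$, and put

$$L_R(f)=-\int f\,d\nu_n-\beta^{-1}\log\int_{\{\xi\le R\}}e^{-\beta f}d\tau .$$

Part (i) applies to $\tau_R$. Adding $-\beta^{-1}\log\tau(\xi\le R)$ to both of its optimal values gives

$$\sup_{\mathcal B}L_R=\inf_{\nu\ll\tau_R}P(\nu)\ge P^\star .$$

By Lemma 1 below, the supremum is unchanged if $\mathcal B$ is replaced by $\mathcal B_M$.

By bounded convergence, $L_R$ is continuous on the compact parameter set $\Omega_M$. The sets $\{L_R\ge P^\star\}\subseteq\Omega_M$ are therefore nonempty and compact. They are nested, because $L_R$ decreases to $L$ as $R\to\infty$. A point of their intersection defines $f^\star\in\mathcal B_M$ with $L(f^\star)\ge P^\star\ge0$. Thus $Z_{f^\star}<\infty$, and $L(f^\star)=P^\star$ by (2).

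Let $f$ be any maximizer over $\mathcal B$, and let $\hat f$ be given by Lemma 1. Maximality forces $Z_{\hat f}=Z_f<\infty$. Since $\hat f\ge f$, the two functions agree $\tau$-a.e. By (2), every minimizing sequence of $P$ satisfies $D_{\rm KL}(\mu_k\|\nu_f)\to0$. This applies to $f^\star$ as well, so $\nu_f=\nu_{f^\star}$ by Pinsker's inequality. ∎

**Lemma 1.** *Under Assumption 1, for every $f\in\mathcal B$ there is a network*

$$\hat f=\sum_{v\in V}a_v\varphi(\cdot,v)-\sum_{j=1}^pc_j\varphi(\cdot,\bar\theta_j),$$

*with $a_v,c_j\ge0$, $\sum a_v+\sum c_j\le1$ and $\bar\theta_j\in\Theta_j$, such that $\hat f\ge f$ on $\mathcal X$ and $\hat f(x_i)=f(x_i)$ for all $i$.*

*Proof.* Let $\gamma=\gamma_+-\gamma_-$ be the Jordan decomposition of a measure of norm at most one that represents $f$. Partition $\Theta$ into Borel sets $A_j\subseteq\Theta_j$.

Triangulate each $\Theta_j$ without adding vertices. This writes every $\theta\in A_j$ as a convex combination $\sum_v\lambda_v(\theta)v$ of vertices of $\Theta_j$, with Borel coefficients. By convexity,

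$$\varphi(x,\theta)\le\sum_v\lambda_v(\theta)\varphi(x,v).$$

Set $a_v=\int\lambda_v\,d\gamma_+$, and discard the vertices whose feature is zero.

Next set $c_j=\gamma_-(A_j)$. Let $\bar\theta_j\in\Theta_j$ be the barycenter of $\gamma_-$ on $A_j$, or any point of $\Theta_j$ if $c_j=0$. By Jensen's inequality,

$$-\int_{A_j}\varphi(x,\theta)\,d\gamma_-(\theta)\le-c_j\varphi(x,\bar\theta_j).$$

Both displayed inequalities are equalities at $x=x_i$, since $\varphi(x_i,\cdot)$ is affine on $\Theta_j$. Integrate the first against $\gamma_+$ and add the second, summed over $j$. ∎

***Proof of Corollary 1.*** (a) Use the cells of Section 5. At most $2\sum_{i=0}^d\binom{n-1}{i}$ regions are formed by $n$ hyperplanes through the origin of $\mathbb R^{d+1}$ (Cover, 1965). By Vandermonde's identity, $p\le2\binom{n+d-1}d$.

Let $v\ne0$ be a vertex of a cell. It lies in the relative interior of a face of $\Theta$, of dimension $i$ say. The affine hull of this face and the data hyperplanes through $v$ have only $v$ in common, since otherwise the cell would contain a segment centered at $v$. So $v$ is determined by the face and $i$ of the hyperplanes. The case $i=d+1$ would force $v=0$. Hence $|V|\le\sum_{i\le d}q_i\binom ni$.

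(b) An $i$-dimensional face of the $\ell^1$ ball spans an intersection of $d-i$ coordinate hyperplanes. Therefore $\mathbb Rv$ is the intersection of $d$ hyperplanes, chosen among the $n$ data hyperplanes and the $d+1$ coordinate hyperplanes. Each line contains two unit vectors, so $|V|\le2\binom{n+d+1}d$.

(c) Choose a symmetric polytope $\Theta'$ with $\Theta\subseteq\Theta'\subseteq(1-\varepsilon)^{-1}\Theta$. Enlarging $\Theta$ can only increase $P^\star$. By (a), there is a network $f$ over $\Theta'$, of width at most $Cn^d$, with $L(f)\ge P^\star$. By homogeneity, $(1-\varepsilon)f\in\mathcal B_m$. Since $L$ is concave and $L(0)=0$, we get $L((1-\varepsilon)f)\ge(1-\varepsilon)P^\star$. ∎

***Proof of Proposition 1.*** For each $x$, the function $-f_{a,u}(x)$ is convex in $(a,u)$. The functional $h\mapsto\log\int e^hd\tau$ is convex and nondecreasing. Hence $\widetilde L$ is concave.

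The convex function $g_n$ dominates each $\ell_j$ on all of $\mathbb R^{d+1}$. For feasible $(a,u)$ we have $f_{a,u}\in\mathcal B$, and so

$$\widetilde L(a,u)=L(f_{a,u})-\sum_j\big(g_n(u_j)-\ell_j(u_j)\big)\le L(f_{a,u})\le P^\star .$$

Apply Lemma 1 to $f^\star$ and take $u_j=c_j\bar\theta_j$. Both inequalities are then equalities, so the maximum is $P^\star$. It follows that they are equalities at every maximizer. ∎

## B Proofs of Section 6

We use two elementary facts, together with Lemmas 2 and 3 at the end of this appendix.

First, let $U:\mathbb R\to\mathbb R$ be continuous, compactly supported and affine between finitely many breakpoints. Then $U''$ is a finitely supported measure of total mass zero, and two integrations by parts give

$$\int(\alpha r+c)_+\,U''(dr)=|\alpha|\,U(-c/\alpha). \tag{5}$$

The right side is read as $0$ when $\alpha=0$.

Second, a network of width $m$ is differentiable outside $m$ hyperplanes. Suppose that a network has outer weights of one sign, and that its neurons define $k$ distinct hyperplanes meeting an open set. It is non-differentiable along each of them. Any network that differs from it by a constant on that set must therefore have width at least $k$.

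***Proof of Theorem 2(i).*** The upper bounds follow from Corollary 1. For the $\ell^1$ norm and $n\ge6d$, use $\binom{n+d+1}d\le(e(n+d+1)/d)^d\le(4n/d)^d$.

For the lower bounds, put $N=\lfloor(n-2)/d\rfloor-1$. Then $n\ge d(N+1)+2$, and $N\ge n/d-3\ge n/(2d)$ when $n\ge6d$. We construct a measure $\mu$ for Lemma 3 that forces $N^d$ neurons.

*Step 1: coordinates.* Choose a facet $\{\theta\in\Theta:\theta\cdot k=1\}$, where $k=(k',\lambda)$ and $|\theta\cdot k|\le1$ on $\Theta$. Choose $\theta_0=(w_0,b_0)$ in its relative interior, with $w_0\ne0$. Choose $a\in\mathbb R^d$ with $\theta_0\cdot\tilde a=0$, and put $e=k'-\lambda a$. Then $k=(e,0)+\lambda\tilde a$ and $w_0\cdot e=1$.

Write $x=a+re+y$, with $r\in\mathbb R$ and $y\in w_0^\perp\cong\mathbb R^{d-1}$. In the corresponding linear coordinates $\theta=(\alpha,u,c)$,

$$\theta\cdot\tilde x=\alpha r+u\cdot y+c,\qquad\theta\cdot k=\alpha+\lambda c,\qquad\theta_0=(1,0,0).$$

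*Step 2: a certificate that is constant on part of the facet.* Fix $\rho>0$ with $2\rho|\lambda|<1$. Let $U$ be the continuous function that equals $1-\lambda r$ on $[-\rho,\rho]$, vanishes outside $(-2\rho,2\rho)$, and is affine on the two remaining intervals. Then $0\le U(r)\le\min(2,|1-\lambda r|)$, and $U$ is concave on $[-2\rho,2\rho]$.

Set $\mu_0=-U''\otimes\delta_0$. Its negative part is carried by the two points $(\pm2\rho,0)$. By (5),

$$H_0(\theta):=\int\varphi(\cdot,\theta)\,d\mu_0=-|\alpha|U(-c/\alpha).$$

Consequently,

$$-\min(1,2|\alpha|)\le H_0\le0\quad\text{on }\Theta, \tag{6}$$

and $H_0=-1$ on a neighborhood of $\theta_0$ in the facet.

*Step 3: a cylinder and $d$ lines.* Let $y_1,\dots,y_d$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{d-1}$. Let $\pi$ be the uniform probability on the centered ball $B$ that has the same covariance as $\frac1d\sum_j\delta_{y_j}$. These two measures agree on all polynomials of degree at most two. For $d=1$, both are the point mass on $\mathbb R^0$.

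Choose $R>0$ such that $|u\cdot y+c|\le R/4$ for all $\theta\in\Theta$ and all $y\in B\cup\{y_1,\dots,y_d\}$. Choose $s_1<\dots<s_N$ in $(-R,R)$, close enough to $0$ for Step 4. They cut $[-R,R]$ into $N+1$ intervals. Let $\omega$ put the length of each interval at its midpoint, and define

$$\mu_1={\rm Leb}|_{[-R,R]}\otimes\pi-\omega\otimes\frac1d\sum_{j=1}^d\delta_{y_j},\qquad H_1(\theta)=\int\varphi(\cdot,\theta)\,d\mu_1 .$$

The measure $\mu_1$ has mass zero, and its negative part has $d(N+1)$ atoms.

Let $\theta\in\Theta$ with $|\alpha|\ge1/4$. For $y\in B\cup\{y_1,\dots,y_d\}$,

$$\int_{-R}^R(\alpha r+u\cdot y+c)_+\,dr=\frac{(|\alpha|R+u\cdot y+c)^2}{2|\alpha|}.$$

This is quadratic in $y$, so we may replace $\pi$ by the measure on the vertices of the simplex. By Jensen's inequality on each interval,

$$H_1(\theta)=\frac1d\sum_{j=1}^d\int_{-R}^R(\alpha r+u\cdot y_j+c)_+\,\big(dr-\omega(dr)\big)\ge0. \tag{7}$$

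Equality holds if, for every $j$, the kink of the $j$-th integrand lies in $\{s_1,\dots,s_N\}$.

Take $\varepsilon>0$ with $\varepsilon\max_\Theta|H_1|\le1/2$. Put $\mu=\mu_0+\varepsilon\mu_1$ and $H=H_0+\varepsilon H_1$. Then $|H|\le1$ on $\Theta$: use (6) when $|\alpha|<1/4$, and both (6) and (7) otherwise.

*Step 4: the optimal neurons.* For $\mathbf i\in\{1,\dots,N\}^d$, let $y\mapsto b_{\mathbf i}+v_{\mathbf i}\cdot y$ be the affine function that takes the value $s_{i_j}$ at $y_j$ for every $j$. Put

$$\theta_{\mathbf i}=\frac{(1,-v_{\mathbf i},-b_{\mathbf i})}{1-\lambda b_{\mathbf i}} .$$

These points satisfy $\theta_{\mathbf i}\cdot k=1$, and they tend to $\theta_0$ as $\max_i|s_i|\to0$. For sufficiently small $s_i$, they therefore lie in the facet, with $H_0(\theta_{\mathbf i})=-1$ and $H_1(\theta_{\mathbf i})=0$. Their $N^d$ hyperplanes are distinct, and they meet the interior of the cylinder $[-R,R]\times B$, which is contained in $\operatorname{supp}\mu$.

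The network $f=-N^{-d}\sum_{\mathbf i}\varphi(\cdot,\theta_{\mathbf i})$ lies in $\mathcal B$ and satisfies $\int f\,d\mu=1$. No network of width less than $N^d$ differs from it by a constant on the cylinder. The negative part of $\mu$ has at most $d(N+1)+2\le n$ atoms. Lemma 3 gives $W(n)\ge N^d$. ∎

***Proof of Theorem 2(ii).*** We use the theorem of Klee (1959): a compact convex set in a Euclidean space of dimension at least two is a polytope if all its two-dimensional projections are polygons.

*Step 1: reduction to a line.* For $a,e\in\mathbb R^d$ with $e\ne0$, let

$$C_{a,e}=\{(\theta\cdot(e,0),\ \theta\cdot\tilde a):\theta\in\Theta\}.$$

This symmetric convex body is linearly isomorphic to the orthogonal projection of $\Theta$ onto the plane spanned by $(e,0)$ and $\tilde a$. Such planes are dense among all planes through the origin. Projections depend continuously on the plane, and a Hausdorff limit of polygons with at most $q$ vertices has at most $q$ vertices. Since $\Theta$ is not a polytope, there is thus no finite bound on the number of extreme points of $C_{a,e}$.

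Let $\|\cdot\|_C$ be the norm with unit ball $C=C_{a,e}$, and set $\Lambda(r)=\|(1,-r)\|_C$. This function is positive and convex. If its derivative takes at most $q$ values where it exists, then $\|\cdot\|_C$ is linear on each of at most $2q$ sectors covering the plane, so $C$ has at most $2q$ vertices. Hence we can make $\Lambda'$ take arbitrarily many values.

Fix $m$ and put $N=2m+4$. Replacing $e$ by $-e$ replaces $\Lambda(r)$ by $\Lambda(-r)$. We may therefore choose $a$, $e$ and points of differentiability $r_1<\dots<r_N$ with

$$\Lambda'(r_1)<\dots<\Lambda'(r_N)<0 .$$

*Step 2: the certificate.* Let $T_i$ be the tangent to $\Lambda$ at $r_i$. Define a continuous function $U$ by $U=\max(0,T_1,\dots,T_N)$ on $[r_1,\infty)$, by $U=0$ on $(-\infty,r_1-1]$, and by affine interpolation in between. It has compact support, and it satisfies $0\le U\le\Lambda$ and $U(r_i)=\Lambda(r_i)$.

The only negative atom of $U''$ is at $r_1$. The slope of $U$ is $\Lambda'(r_i)$ just after $r_i$ and $\Lambda'(r_{i+1})$ just before $r_{i+1}$. So $U''$ has a positive atom at some $z_i\in(r_i,r_{i+1})$, for each $i<N$.

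Let $\mu$ be the image of $U''$ under $r\mapsto a+re$. If $\theta\in\Theta$ has image $(\alpha,c)\in C$, then (5) gives

$$0\le\int\varphi(\cdot,\theta)\,d\mu=|\alpha|U(-c/\alpha)\le\|(\alpha,c)\|_C\le1 .$$

The value $1$ is attained at any $\theta_i\in\Theta$ with image $(1,-r_i)/\Lambda(r_i)$. Thus $f=N^{-1}\sum_i\varphi(\cdot,\theta_i)$ satisfies $\int f\,d\mu=1$.

*Step 3: counting kinks.* On the line, $f$ is convex and has a kink at every $r_i$. Its graph over $z_i,z_{i+1},z_{i+2}$ therefore consists of three non-collinear points. A network that differs from $f$ by a constant on $\operatorname{supp}\mu$ must have a kink in each of the $m+1$ disjoint intervals $(z_1,z_3),(z_3,z_5),\dots,(z_{2m+1},z_{2m+3})$. A network of width $m$ has at most $m$ kinks on a line.

Since $\mu$ has one negative atom, Lemma 3 gives $W(n)>m$ for every $n\ge1$. As $m$ was arbitrary, $W(n)=\infty$. ∎

***Proof of Theorem 3(i).*** Let $f$ be the average of $(w\cdot x)_+$ over $w$ uniform on the unit sphere of $\mathbb R^d$. Then $f\in\mathcal B$, and $f(x)=c_d|x|$ with $c_d>0$. A random vector $X$ with law $\nu_f$ is rotation invariant. Hence, for $|w|^2+b^2\le1$,

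$$F_{\nu_f}(w,b)=\mathbb E(w\cdot X+b)_+-(b)_+=\mathbb E(w\cdot X-|b|)_+\in\big[0,\ \mathbb E(X_1)_+\big].$$

The upper bound is attained whenever $|w|=1$ and $b=0$, so $f$ satisfies the hypothesis of Lemma 2. For $d\ge2$ the function $|x|$ is not piecewise affine. Therefore $\Delta_m>0$ for every $m$. ∎

***Proof of Theorem 3(ii).*** Let $z_1,\dots,z_K$ be unit normals to the reflecting hyperplanes of $G$. These hyperplanes cut $\mathbb R^d$ into chambers, which $G$ permutes simply transitively (Humphreys, 1990, Chapter 1). The function $\zeta(w)=\sum_i|z_i\cdot w|$ is $G$-invariant and linear on each chamber. It is a norm, because a vector on all the hyperplanes is fixed by $-I\in G$. Let $S$ be the intersection of one closed chamber with $\{\zeta=1\}$. This set is compact and convex.

*Step 1: the energy.* For $v\in S$, define

$$f_v(x)=-\frac{\sum_{g\in G}(gv\cdot x)_+}{\sum_{g\in G}|gv|_1}\in\mathcal B,\qquad h_v(w)=\int|w\cdot x|\,d\nu_{f_v}(x).$$

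The function $h_v(w)$ is jointly continuous in $(v,w)$ and convex in $w$. The map $v\mapsto\operatorname{argmin}_Sh_v$ thus has nonempty convex values and a closed graph. By Kakutani's fixed point theorem, some $v\in S$ minimizes $h_v$ over $S$.

Fix this $v$, and write $f=f_v$, $\nu=\nu_f$, $h=h_v$ and $\lambda=h(v)>0$. Both $f$ and $\tau$ are $G$-invariant, so $h$ is too. By homogeneity,

$$h\ge\lambda\zeta\ \text{ on }\mathbb R^d,\qquad\text{with equality on the orbit }Gv. \tag{8}$$

Since $\nu$ has a density, $h$ is differentiable at $v$. By (8), every subgradient of $\lambda\zeta$ at $v$ is a subgradient of $h$. So $\zeta$ is differentiable at $v$, which means that $v$ lies on no reflecting hyperplane. The orbit $Gv$ therefore has $|G|$ points, and the neurons of $f$ define $|G|/2$ distinct hyperplanes.

*Step 2: the sample.* Let $e_1,\dots,e_d$ be the coordinate vectors and $R=\max(1,h(e_1),\dots,h(e_d))$. Then $h(w)\le R|w|_1$. Take as sample the points $\pm\frac n2\lambda z_i$ for $i\le K$ and $\pm\frac n2Re_j$ for $j\le d$, and put the remaining points at the origin.

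Both $\nu$ and $\nu_n$ are symmetric, so $2F_\nu(w,b)=\int|w\cdot x+b|\,d(\nu-\nu_n)$. By (8),

$$2F_\nu(w,0)=h(w)-\lambda\zeta(w)-R|w|_1\in\big[-R|w|_1,\ 0\big],$$

and the lower endpoint is attained on $Gv$.

Any symmetric integrable random variable $Y$ satisfies $0\le\mathbb E|Y+b|-\mathbb E|Y|\le|b|$. Hence $|2F_\nu(w,b)-2F_\nu(w,0)|\le|b|\le R|b|$. It follows that $|F_\nu|\le R/2$ on the $\ell^1$ ball, and that $\int f\,d(\nu-\nu_n)=R/2$.

By Lemma 2, $\Delta_m=0$ requires a network of width $m$ that differs from $f$ by a constant on $\mathbb R^d$. This forces $m\ge|G|/2$. ∎

**Lemma 2.** *Consider ReLU features. Let $f\in\mathcal B$ satisfy $Z_f<\infty$, $\nu_f\in\mathcal P_\xi$ and*

$$\int f\,d(\nu_f-\nu_n)=\sup_\Theta|F_{\nu_f}| .$$

*If $\Delta_m=0$, then some $g\in\mathcal B_m$ differs from $f$ by a constant on $\operatorname{supp}\tau$.*

*Proof.* The hypothesis says that $P(\nu_f)=J(\nu_f,f)=L(f)$, so this number is $P^\star$. By Fatou's lemma, $L$ is upper semicontinuous on the compact set $\Omega_m$. If $\Delta_m=0$, some $g\in\mathcal B_m$ therefore has $L(g)=P^\star$. Applying (2) to $\nu_f$ and $g$ gives $\nu_g=\nu_f$. So $g-f$ is constant $\tau$-a.e., and by continuity on $\operatorname{supp}\tau$. ∎

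**Lemma 3.** *Consider ReLU features. Let $\mu$ be a compactly supported finite signed measure of total mass zero, whose negative part is carried by at most $n$ points. Let $f\in\mathcal B$, and suppose that*

$$\sup_{\theta\in\Theta}\Big|\int\varphi(\cdot,\theta)\,d\mu\Big|\le1=\int f\,d\mu .$$

*Suppose also that no $g\in\mathcal B_m$ differs from $f$ by a constant on $\operatorname{supp}\mu$. Then $\Delta_m>0$ for some sample of size $n$ and some base measure that has a smooth positive density with Gaussian tails.*

*Proof.* Choose a sample containing the negative atoms of $\mu$, and choose $t>0$ with $t\|\mu\|_{\rm TV}<1/n$. Then $\nu=\nu_n+t\mu$ is a compactly supported probability measure whose support contains $\operatorname{supp}\mu$. Take $\tau\propto e^{\beta f}\nu$, so that $\nu_f=\nu$. Since $\nu-\nu_n=t\mu$, Lemma 2 applies and gives $\Delta_m>0$.

It remains to smooth $\tau$. Replace it by its convolution with the law of $sY$, where $Y$ is a standard Gaussian vector and $s>0$. The functions in $\mathcal B$ have a common Lipschitz constant $A$. The replacement therefore multiplies each partition function by a factor between $\mathbb Ee^{-\beta As|Y|}$ and $\mathbb Ee^{\beta As|Y|}$. So the new likelihood converges to the old one uniformly on $\mathcal B$ as $s\to0$.

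By Theorem 1(i), $\Delta_m=\sup_{\mathcal B}L-\sup_{\mathcal B_m}L$ for both base measures. The gap thus remains positive for small $s$. ∎
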